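# Multi-Output Additive Models Explained: The Exact Price of Extra Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary Generalized Additive Models (GAMs) with simple components or enumerable inputs, a minimum sufficient reason can be computed in polynomial time. Bassan, Moshkovitz and Katz, who proved this, state that their results also hold for multiple outputs and for regression. We determine exactly how far this result extends. Assuming P ≠ NP, we show that: (i) for any fixed number $c$ of classes, every polynomial-time algorithm must sometimes return $\lfloor (c-1)/2\rfloor$ more features than the optimum, and for $d$ regression outputs it must sometimes return $d$ more; (ii) both bounds are attained, which roughly halves the classical guarantee of linear-programming rounding; (iii) in general, the unavoidable excess is the *matching number* of a graph recording which output conditions share a feature; and (iv) feature redundancy over continuous inputs is coNP-hard with three classes and $\forall\mathbb R$-complete with many classes.

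## 1 Introduction

A GAM scores an input by summing one function per feature, and this structure has algorithmic value. Bassan, Moshkovitz and Katz [1] show that once the extrema of the components are known, a minimum sufficient reason of a binary GAM is found by sorting. The same task is $\Sigma_2^P$-complete for general neural networks [2].

Many GAMs choose among several classes, predict several labels, or output real values. Section 2 and Appendices B and D of [1] assert that the complexity results carry over to these settings. However, an explanation must then protect several inequalities at once, and each inequality ranks the features differently. We ask how much of the guarantee survives.

**Our contributions.** The *excess* of a sufficient reason is its size minus the minimum possible size. We prove a lower bound on the excess achievable in polynomial time, and give an algorithm that meets it exactly. The lower bound replicates a classical knapsack gadget. Our main technical result is that no construction can force a larger gap.

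**Key insights.**

- **Exact minimization ends at binary classification.** It is NP-hard for three classes, and for a single regression output with a two-sided tolerance.
- **Every two rival classes cost exactly one feature.** Four classes admit excess one, just as three do, while five classes require excess two.
- **The cost is a matching number.** Many outputs can share a few extra features, provided the graph of their conflicts has no large matching.
- **Continuous inputs stop helping with redundancy.** With many classes, the advantage of continuous over discrete domains found in [1] is reversed, unless NP $=\exists\mathbb R$.

Section 6 outlines the arguments. The appendices contain complete proofs.

## 2 Preliminaries

**Complexity classes.** We use the Turing model, with rationals written in binary. The class $\exists\mathbb R\supseteq$ NP consists of the problems reducible to the truth of existential sentences over the reals. Their complements form $\forall\mathbb R$.

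**Setting.** The input space is $\mathbb F=\mathcal X_1\times\dots\times\mathcal X_n$, and $x\in\mathbb F$ is the instance being explained. The input $(x_S;z_{\bar S})$ agrees with $x$ on $S\subseteq[n]$ and with $z$ elsewhere.

**Multi-output GAMs.** A model is a list of additive scores
$$s_k(z)=\beta_k+\sum_{i=1}^n f_{ki}(z_i).$$

## 3 Dimensions of the Analysis

### 3.1 Dimension 1: The output type

In each setting below, $z$ *preserves the prediction* at $x$ exactly when it passes $m$ *checks*. A check has the form $g_j(z)\ge0$ or $g_j(z)>0$, where $g_j(z)=\gamma_j+\sum_i g_{ji}(z_i)$ is additive.

1. **$c$ classes.** The prediction is the smallest $k\in\{0,\dots,c-1\}$ maximizing $s_k$. There are $m=c-1$ checks, comparing the predicted class with each rival.
2. **$\ell$ labels.** Label $k$ is 1 if $s_k\ge0$ and 0 otherwise. All labels must be preserved, so $m=\ell$.
3. **$d$ regression outputs.** Following [1, Appendix D], with the maximum norm, we require $|s_k(z)-s_k(x)|\le\delta$ for all $k$. Here $m=2d$.

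### 3.2 Dimension 2: The input domain and components

The largest amount by which feature $i$ can lower check $j$ is
$$a_{ij}=g_{ji}(x_i)-\min_{z_i\in\mathcal X_i}g_{ji}(z_i)\ \ge 0 .$$
Feature $i$ *touches* check $j$ if $a_{ij}>0$. The *conflict graph* $G$ has the checks as vertices, with two checks adjacent when some feature touches both. We write $\nu(G)$ for the size of its largest matching.

A family of models has *tractable extrema* if these minima are attained, rational and computable in polynomial time. This covers:

- all components over enumerable discrete domains;
- cubic splines over general discrete domains;
- continuous quadratic splines over closed intervals;
- tree-ensemble components over all these domains.

The last case holds because a univariate ensemble is constant between consecutive split thresholds. It differs from the hardness entry for boosted trees in [1], whose reduction treats the test $x\ge2^j$ as reading bit $j$.

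We exclude cubic splines over continuous domains from the algorithmic results. For an integer $w\ge1$, the minimum of $(w^2z^3-3wz)/2$ on $[0,1]$ is $-\sqrt w$. Checking sufficiency there contains the sum-of-square-roots problem [16], which is not known to be in P.

### 3.3 Dimension 3: The explanation type

A set $S$ is a *sufficient reason* if $(x_S;z_{\bar S})$ preserves the prediction for every $z\in\mathbb F$. Let OPT be the minimum size of such a set. We use four queries from [1].

- **CSR:** decide whether a given set is sufficient.
- **MSR:** find a sufficient reason of minimum size. The excess of an answer $S$ is $|S|-\mathrm{OPT}$.
- **MCR:** find a smallest set whose complement is not sufficient.
- **FR:** decide whether a given feature is redundant, meaning that changing it alone never changes the predicted class at any input.

## 4 Main Complexity Results

Table 1 summarizes the results for MSR. Its third column is the classical guarantee, recalled in Section 8.

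| Output type | Checks | Excess of LP rounding | Optimal excess |
|---|---|---|---|
| Binary [1] | $1$ | $0$ | $0$ |
| $c$ classes | $c-1$ | $c-2$ | $\lfloor (c-1)/2\rfloor$ |
| $\ell$ labels | $\ell$ | $\ell-1$ | $\lfloor \ell/2\rfloor$ |
| $d$ regression outputs | $2d$ | $2d-1$ | $d$ |
| Matching number at most $\nu$ | any $m$ | $m-1$ | $\nu$ |

*Table 1. The best worst-case excess achievable in polynomial time for GAMs with tractable extrema. The parameters $c,\ell,d,\nu$ are fixed, and optimality assumes P ≠ NP.*

## 5 An Interpretability Hierarchy for Multi-Output GAMs

### 5.1 The Unavoidable Excess Is a Matching Number

**Theorem 1.** *Fix a graph $G$, and consider GAMs with tractable extrema whose conflict graph is a subgraph of $G$. A sufficient reason of size at most $\mathrm{OPT}+\nu(G)$ can be found in polynomial time. If $\nu(G)\ge1$, finding one of size at most $\mathrm{OPT}+\nu(G)-1$ is NP-hard, even for linear models.*

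For example, suppose one label shares features with many others, and those share none among themselves. Then one extra feature suffices, however many labels there are.

### 5.2 Classes Cost Half a Feature, and Regression Outputs Cost One

**Theorem 2.** *Assume P ≠ NP, and fix $c\ge2$ and $\ell,d\ge1$. For GAMs with tractable extrema, the smallest excess that can be guaranteed in polynomial time is exactly $\lfloor(c-1)/2\rfloor$ for $c$ classes, $\lfloor\ell/2\rfloor$ for $\ell$ labels, and $d$ for $d$ regression outputs.*

The case $d=1$ does not depend on the choice of norm. Thus, for MSR, regression is harder than binary classification. This is the opposite of the order that [1] establishes for SHAP.

### 5.3 The Advantage of Continuous Domains Is Reversed

For binary spline GAMs, [1] finds FR easier over continuous domains than over discrete ones. That advantage depends on having only two classes.

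**Theorem 3.** *For GAMs with quadratic components over continuous domains, FR is coNP-hard with three classes, and $\forall\mathbb R$-complete when the number of classes is part of the input. Over discrete domains it is in coNP for any number of classes.*

## 6 Proof Outline

### 6.1 Polynomial-Time Computations

**The covering form.** Write $a_j(S)=\sum_{i\in S}a_{ij}$. Given demands $b_j$, call $S$ a *cover* if $a_j(S)\ge b_j$ for every $j$.

**Proposition 1.** *For a GAM with tractable extrema, one can rescale the $a_{ij}$ and compute demands in polynomial time so that the sufficient reasons are exactly the covers. CSR and MCR are solvable in polynomial time for any number of checks.*

**Repairing half of the checks for free.** Rounding a linear program gives a set of OPT features that may miss every demand slightly. One extra feature repairs one check. To pay for only half of the checks, we first make random swaps between features inside and outside the set. If their effect on each check is nearly symmetric and usually larger than the rounding error, each check is repaired with probability close to $1/2$.

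Such swaps need not exist. We show that they exist whenever, among the extreme features, some inside an optimal set and some outside it are distributed alike. Where this fails, the optimal set is locally confined to a family of bounded VC dimension, which can be enumerated. The Tutte–Berge formula then sharpens $\lfloor m/2\rfloor$ to $\nu(G)$.

**Proposition 2.** *Fix $\nu\ge1$. Given rationals $a_{ij}\ge0$ and $b_j$ such that $[n]$ is a cover and $\nu(G)\le\nu$, a cover of size at most $\mathrm{OPT}+\nu(G)$ can be found in polynomial time.*

### 6.2 Intractable Computations

**Sufficient reasons.** Two adjacent checks can encode a partition problem. Disjoint edges carry independent copies of it, and their gaps add.

**Proposition 3.** *Fix a graph $G$ on $m$ vertices with $\nu(G)\ge1$. Given a model, an instance and an integer $\kappa$, it is NP-hard to distinguish $\mathrm{OPT}=\kappa$ from $\mathrm{OPT}\ge\kappa+\nu(G)$. This holds for linear models with $m$ labels or $m+1$ classes whose conflict graph is a subgraph of $G$. It also holds, with gap $d$, for $d$ regression outputs and quadratic components.*

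**Feature redundancy.** We introduce a feature that affects only one class, and make it hard to tell whether that class is ever predicted.

**Proposition 4.** *For quadratic GAMs over continuous domains, non-redundancy is NP-hard with three classes and $\exists\mathbb R$-complete in general. Over discrete domains it is in NP.*

Propositions 1–3 give Theorem 1. They also give Theorem 2, since $\nu(G)\le\lfloor m/2\rfloor$, with equality for complete graphs. Theorem 3 follows from Proposition 4 by complementation.

## 7 Practical Implications

Unless P = NP, no polynomial-time rule for ranking features yields minimum sufficient reasons beyond the binary case. Two remedies remain.

1. **Allow one extra feature.** For three classes or scalar regression, the optimal guarantee needs only a knapsack-style dynamic program. This is Appendix B with $A$ consisting of one check, in which case Steps 3–5 are empty.
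2. **Quantize.** If $m$ is fixed and the $a_{ij}$ are integers written in unary, dynamic programming over the vectors $(a_j(S))_j$ gives excess zero. This supports the quantization strategy proposed in [1].

## 8 Related Work

Sorting algorithms for binary linear classifiers appear in [2, 3], and [1] extends them to GAMs. Bassan et al. [4] explain neural additive models using a verifier, and also consider regression and multi-class outputs. Refaeli et al. [5] study feature interactions. Our lower bound needs no interactions, and holds when all component extrema are supplied.

The covering problem is the complement form of multidimensional knapsack with unit profits. Its hardness for two constraints is classical, and our two-check gadget is essentially that reduction [6, 7]; see [8, Chapter 9]. A vertex of the linear relaxation has at most $m$ fractional coordinates, so rounding an optimal vertex up gives excess at most $m-1$. This observation underlies the approximation scheme of Frieze and Clarke [9]. We know of no earlier additive guarantee below $m-1$ for fixed $m$.

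We also use standard techniques: guessing large items [9], scaled dynamic programming [10], and rounding under budget and matroid constraints [11]. The new ingredients are the swap argument and its combination with the matching structure.

## 9 Limitations and Future Work

The exponent of the running time in Proposition 2 is $\nu^{O(\nu)}$. The general algorithm therefore certifies the threshold but is not practical. We do not know whether excess $\nu(G)$ is achievable in polynomial time when $\nu(G)$ is unbounded. The lower bound uses binary-encoded weights, as it must for fixed $m$. For several regression outputs we treat only the maximum norm.

## 10 Conclusion

The exact algorithm for binary GAMs extends to several outputs with an unavoidable additive loss. That loss is the matching number of the conflict graph, which in the worst case is one feature per pair of rival classes or one per regression output.

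# Appendix

## A Proof of Proposition 1

The free features vary independently, so the minimum of $g_j(x_S;z_{\bar S})$ is attained and equals $g_j(x)-a_j([n]\setminus S)$. Thus check $j$ holds for all completions exactly when
$$a_j(S)\ge a_j([n])-g_j(x),$$
with strict inequality for a strict check. Clear denominators, and add one to the right side of each strict inequality. This defines the demands. The set $[n]$ is a cover because $x$ passes every check.

CSR evaluates these inequalities. For MCR, consider each $j$ separately, and remove features from $[n]$ in decreasing order of $a_{ij}$ until demand $j$ fails, if it ever does. The smallest removed set over all $j$ is optimal. ∎

## B Proof of Proposition 2

We use three classical results.

- **Tutte–Berge [12].** The number $\nu(G)$ is the minimum, over vertex sets $A$, of $|A|+\sum_K\lfloor|K|/2\rfloor$, where $K$ ranges over the components of $G-A$.
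- **Sauer–Shelah [13].** A family of subsets of an $s$-element set that shatters no $r$-element set has at most $(s+1)^r$ members.
- **Erdős–Littlewood–Offord [14].** Let $w_1,\dots,w_T\ge\theta>0$, and let $\xi_t$ be independent uniform signs. Then $\sum_t\xi_tw_t$ lies in any given half-open interval of length $2\theta$ with probability at most $2^{-T}\binom{T}{\lfloor T/2\rfloor}\le T^{-1/2}$.

### B.1 Setup

Find a minimizer $A$ in the Tutte–Berge formula by trying all sets of size at most $\nu$. Call a component of $G-A$ a *block* if it has at least two vertices. The remaining components are *isolated checks*.

Let $H$ be the union of $A$ and the blocks. Each block $K$ has $|K|\le3\lfloor|K|/2\rfloor$, so $|H|\le h:=3\nu$. The checks touched by a feature form a clique, so every feature touches at most one component of $G-A$.

Define the constants
$$T=16h^4,\qquad L=2h(T+1),\qquad \eta=\frac1{8h^2T}.$$
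Let $N$ be the least integer with $N\ge8h^2T^2$ and $4hNe^{-\eta^2N/2}<1$.

### B.2 Balanced pairs

A pair $(P,Q)$ of disjoint $N$-element sets of features is *balanced* if, for every $j\in H$ and real $t$,
$$\Big|\,|\{i\in P:a_{ij}\le t\}|-|\{i\in Q:a_{ij}\le t\}|\,\Big|\le\eta N .$$
A subset $X\subseteq W$ is *plain in $W$* if no balanced pair has $P\subseteq X$ and $Q\subseteq W\setminus X$.

**Lemma 1.** *Every set of $2N$ features splits into a balanced pair.*

*Proof.* Group the features into $N$ couples. Independently for each couple, put a uniformly chosen member in $P$ and the other in $Q$. For fixed $j,t$, the difference of the two counts is a sum of at most $N$ independent uniform signs. By Hoeffding's inequality, its absolute value exceeds $\eta N$ with probability at most $2e^{-\eta^2N/2}$. There are at most $2Nh$ nonempty threshold sets, so the union bound and the choice of $N$ finish the proof. ∎

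**Lemma 2.** *Any $W\subseteq[n]$ has at most $(n+1)^{2N}$ plain subsets, and they can be listed in polynomial time.*

*Proof.* Split any $2N$-element set $R\subseteq W$ into a balanced pair $(P,Q)$. No plain $X$ has $X\cap R=P$, so $R$ is not shattered. Sauer–Shelah gives the count.

If $X$ is plain in $W$, then $X\cap W'$ is plain in every $W'\subseteq W$. We can therefore add the elements of $W$ one at a time, extend each listed set in both possible ways, and discard those that are not plain. Plainness is tested by inspecting all $2N$-element subsets. Every intermediate list obeys the same size bound. ∎

### B.3 The algorithm

To *guess* means to try all possibilities. We make a constant number of guesses, each from a list computable in polynomial time. The algorithm returns the smallest verified cover it encounters, starting with $[n]$. It suffices to analyze the guesses consistent with a fixed minimum cover $S^*$, and we may assume $S^*\ne[n]$.

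**Step 1: Spare features.** For each $j\in H$, guess a feature $r_j\notin S^*$ that maximizes $a_{ij}$ over $i\notin S^*$, and set $M_j=a_{r_jj}$. Call these features *spare*. They need not be distinct.

Call feature $i$ *forced* if $a_{ij}>M_j$ for some $j\in H$. All forced features lie in $S^*$. A feature that is neither spare nor forced is *inner* if it touches a block, and *outer* otherwise. Inner and outer features satisfy $0\le a_{ij}\le M_j$ for all $j\in H$. For them we read $a_{ij}/M_j$ as zero when $M_j=0$.

**Step 2: Outer features.** Let $J$ be the set of outer features. The *profile* of $X\subseteq J$ consists of $|X|$ and the sums
$$\sum_{i\in X}\lfloor 2n\,a_{ij}/M_j\rfloor\qquad(j\in A).$$
There are at most $(2n^2+1)^{\nu+1}$ profiles. If $X$ and $X'$ have the same profile, then $|a_j(X)-a_j(X')|\le M_j/2$ for $j\in A$.

Call $X$ *valid* if, together with the forced features, it meets the demand of every isolated check. Inner features touch no isolated check, so $S^*\cap J$ is valid.

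For each profile, we can find a valid set in polynomial time whenever one exists. Form one group of outer features for each isolated check, consisting of those that touch it, and one more group for the rest. These groups partition $J$. Within the group of check $j$, the knapsack recurrence finds, for every profile, a subset maximizing $a_j$. Keep those that meet demand $j$ together with the forced features. In the last group, keep one subset for every attainable profile. A second recurrence over the groups finds all attainable sums of kept profiles.

Guess the profile of $S^*\cap J$, and take a valid $X$ with that profile. The set $S'=(S^*\setminus J)\cup X$ contains no spare feature, has size OPT, and satisfies $a_j(S')\ge b'_j$ for all $j$, where
$$b'_j=\begin{cases}b_j-M_j/2,& j\in A,\\ b_j,& j\notin A.\end{cases}$$
The algorithm now knows $S'$ except on the inner features.

**Step 3: Cells and trimming.** Partition the inner features into *cells*, according to the block they touch and the vector $(\lfloor La_{ij}/M_j\rfloor)_{j\in H}$. There are at most $h(L+1)^h$ cells. Any two features $u,v$ in one cell satisfy
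$$|a_{uj}-a_{vj}|\le M_j/L\qquad(j\in H).\tag{1}$$

For each cell and each $j\in H$, perform the following operation twice, first in decreasing and then in increasing order of $a_{ij}$.

> Sort the remaining features of the cell. Remove the shortest initial segment $W$ such that $S'\cap W$ is not plain in $W$. If there is none, let $W$ be all the remaining features and remove them.

The pair $(W,S'\cap W)$ can be guessed from a polynomial list. Indeed, if $W$ is nonempty and $W^-$ is $W$ without its last element, then $S'\cap W^-$ is plain in $W^-$. So we guess the length of $W$, a set from the list in Lemma 2, and one further bit. The total number of operations is constant.

Call what remains of a cell its *core*. Let $U$ be the union of the cores. The algorithm now knows $F=S'\setminus U$.

If a core $C$ is nonempty, every segment removed from its cell contains a balanced pair. Hence, for each $j\in H$, the cell contains an *upper pair* $(P^+,Q^+)$ and a *lower pair* $(P^-,Q^-)$ such that:

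- both pairs are balanced;
- $P^+,P^-\subseteq S'$, while $Q^+,Q^-$ are disjoint from $S'$;
- every $u$ in the upper pair and every $v$ in the lower pair satisfy
$$a_{uj}-a_{vj}\ge\max_{i\in C}a_{ij}-\min_{i\in C}a_{ij}.\tag{2}$$

All these pairs are disjoint from each other and from $U$. For $j\in H$, let $\theta_j$ be the largest value of the right side of (2) over nonempty cores, or zero if there are none. By (1), $\theta_j\le M_j/L$.

**Step 4: Rounding.** For every core $C$, guess $k_C=|S'\cap C|$.

**Lemma 3.** *In polynomial time we can find a set $S_0$ of size OPT that agrees with $S'$ outside $U$ and satisfies $a_j(S_0)\ge b'_j-h\theta_j$ for all $j\in H$.*

*Proof.* Find a vertex of the polytope of all $y\in[0,1]^U$ with
$$\sum_{i\in C}y_i=k_C\ \text{ for every core }C,\qquad a_j(F)+\sum_{i\in U}a_{ij}y_i\ge b'_j\ \text{ for }j\in H.$$
The polytope is nonempty because it contains the indicator of $S'\cap U$.

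Suppose the vertex has $\varphi$ fractional coordinates, lying in $q$ cores. Their columns in the constraint matrix are linearly independent, so $\varphi\le h+q$. Each of these cores has an integral sum and hence at least two fractional coordinates. Thus $q\le\varphi/2$, and $\varphi\le2h$.

Round the fractional coordinates to obtain $\hat y\in\{0,1\}^U$ with the same sum on each core. Let $S_0=F\cup\{i:\hat y_i=1\}$. Since $\hat y-y$ sums to zero on each core, the quantity $\sum_i(\hat y_i-y_i)a_{ij}$ is unchanged if we subtract from $a_{ij}$ the midpoint of its range on that core. It is then a sum of at most $2h$ nonzero terms, each of absolute value at most $\theta_j/2$. ∎

**Step 5: Swapping.** A *swap* deletes one feature from $S_0$ and inserts a feature outside $S_0$ from the same cell.

**Lemma 4.** *For each block $K$ there are at most $|K|T$ swaps, on pairwise distinct features from cells of $K$, after which at most $\lfloor|K|/2\rfloor$ demands in $K$ are unmet.*

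*Proof.* For every $e\in K$ with $\theta_e>0$, choose a cell whose core attains $\theta_e$. Some feature in it touches $e$, so the cell belongs to $K$. Using its upper and lower pairs for $e$, draw $T$ independent random swaps *of type $e$*. For each, choose a uniform sign $\xi$ and make two independent uniform draws:

- if $\xi=+1$, draw $u\in Q^+$ and $v\in P^-$, insert $u$, and delete $v$;
- if $\xi=-1$, draw $u\in P^+$ and $v\in Q^-$, delete $u$, and insert $v$.

Swaps of different types are also independent. For $j\in K$, let
$$Z_j=\sum_{\text{swaps}}\xi\,(a_{uj}-a_{vj}).$$
If no feature is drawn twice, $Z_j$ is the total change in $a_j$. By Lemma 3, demand $j$ is then met whenever $Z_j\ge h\theta_j$.

*Near symmetry.* Define $Z'_j$ in the same way, except that $u$ is always drawn from $P^+$ and $v$ from $P^-$, independently of $\xi$. Then $Z'_j$ is symmetric about zero.

Condition on all the signs. Both variables become sums of independent terms, and they differ in the distribution of one term per swap. Balancedness says that the two distributions of this term give every half-line the same probability up to $\eta$. That property is preserved by adding an independent variable. Replacing the at most $hT$ terms one at a time gives
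$$\Pr[Z_j<h\theta_j]\le\Pr[Z'_j<h\theta_j]+hT\eta=\Pr[Z'_j<h\theta_j]+\frac1{8h}.\tag{3}$$

*Anti-concentration.* Suppose $\theta_j>0$. In the experiment defining $Z'_j$, condition on all drawn features and on the signs of the swaps not of type $j$. By (2), what remains is a constant plus $T$ independently signed numbers, each at least $\theta_j$. The interval $[-h\theta_j,h\theta_j)$ splits into $h$ half-open intervals of length $2\theta_j$, so
$$\Pr[|Z'_j|<h\theta_j]\le \frac h{\sqrt T}=\frac1{4h}.$$
By symmetry,
$$\Pr[Z'_j<h\theta_j]\le\frac12+\frac1{8h}.\tag{4}$$
If $\theta_j=0$, symmetry alone gives (4).

*Repeated draws.* At most $2h$ disjoint balanced pairs are used, each for $T$ draws. Two draws from the same pair coincide with probability at most $1/N$. So some feature is drawn twice with probability at most $hT^2/N\le1/(8h)$.

Let $Y=|K|$ if a feature is drawn twice. Otherwise, let $Y$ count the checks $j\in K$ with $Z_j<h\theta_j$. By (3), (4) and $|K|\le h$,
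$$\mathbb E[Y]\le|K|\Big(\frac12+\frac3{8h}\Big)\le\frac{|K|}2+\frac38<\Big\lfloor\frac{|K|}2\Big\rfloor+1 .$$
Some outcome therefore has $Y\le\lfloor|K|/2\rfloor<|K|$. This outcome repeats no feature, and gives the required swaps. ∎

**Step 6: Repair.** Apply the swaps of Lemma 4 for all blocks, and call the result $S_1$. Different blocks use disjoint cells, and the swaps for $K$ affect only checks in $K\cup A$. Thus the guarantees hold simultaneously.

The set $S_1$ has size OPT and differs from $S'$ only on inner features. It therefore meets every isolated demand and contains no spare feature. The set $D\subseteq H$ of unmet demands satisfies
$$|D|\le|A|+\sum_K\lfloor|K|/2\rfloor=\nu(G).$$
There were at most $hT$ swaps in total. By Lemma 3 and (1), every $j\in H$ has
$$a_j(S_1)\ge b_j-\frac{M_j}2-(h+hT)\frac{M_j}L=b_j-M_j .$$
Adding $r_j$ supplies $M_j$ to check $j$. Since all entries are nonnegative, it harms no other check. Hence $S_1\cup\{r_j:j\in D\}$ is a cover of size at most $\mathrm{OPT}+\nu(G)$.

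This cover differs from $S_0$ in at most $2hT+\nu$ features. The algorithm finds it deterministically by testing every set within that distance of $S_0$. All lists, recurrences and linear programs have polynomial size for fixed $\nu$. ∎

## C Proof of Proposition 3

We reduce from Equal-Cardinality Partition, which is NP-complete [15, SP12]. Given positive integers $w_1,\dots,w_{2k}$ with sum $2W$, it asks whether some $k$ of them sum to $W$.

**The gadget.** Put $u_i=kw_i-W$ and $B=1+2\max_i|u_i|$. Then $\sum_iu_i=0$, and a $k$-element set $S$ is a solution exactly when $\sum_{i\in S}u_i=0$.

Take two checks, each with demand $kB$. Give feature $i$ the entries $(B+u_i,\,B-u_i)$. A set $S$ is a cover exactly when
$$(|S|-k)B\ge\Big|\sum_{i\in S}u_i\Big| .$$
The full set is a cover. The optimum is $k$ for a yes-instance and at least $k+1$ for a no-instance.

**Adding the gaps.** Place a copy of the gadget, with its own features, on every edge of a maximum matching of $G$. Set all other entries and demands to zero. The copies are independent. With $\kappa=k\nu(G)$, the optimum is $\kappa$ for a yes-instance and at least $\kappa+\nu(G)$ otherwise.

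**Labels and classes.** Use the domain $\{0,1\}$ or $[0,1]$ for each feature, and let $x=(1,\dots,1)$. Define
$$g_j(z)=\sum_i a_{ij}z_i-b_j+\tfrac12 .$$
For $m$ labels, take $s_j=g_j$. For $m+1$ classes, take $s_0=0$ and $s_j=-g_j$.

We have $g_j(x)>0$ for all $j$, and the worst completion of $S$ sets every free feature to zero. By integrality, $S$ is sufficient exactly when it is a cover. The edges of the conflict graph are those of the chosen matching.

**Regression.** Use the domain $\{-1,0,1\}$ or $[-1,1]$, and let $x=0$ and $\delta=kB$. Give each of the $d$ outputs its own $2k$ features and the score
$$\sum_{i=1}^{2k}\big(Bz_i+u_iz_i^2\big).$$
Each component is increasing, because $B>2|u_i|$. Its minimum is $-(B-u_i)$ and its maximum is $B+u_i$.

The two checks of this output therefore have the entries of the gadget, and both have demand $2kB-\delta=kB$. So the optimum is $dk$ for a yes-instance and at least $dk+d$ otherwise. Rescaling the scores gives the same result for any fixed rational $\delta>0$. ∎

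## D Proof of Proposition 4

**Membership.** Non-redundancy asserts that two inputs, differing only in the given feature, receive different classes. Over discrete domains, these inputs form a certificate of polynomial size. Over continuous domains, the assertion is an existential sentence over the reals of polynomial size.

**Three classes.** Take a Subset Sum instance with positive integers $w_1,\dots,w_n$ and target $W$ [15]. Use features $t,z_1,\dots,z_n\in[0,1]$ and the scores
$$s_0=t-\tfrac12,\qquad s_{1},s_2=\pm\Big(\sum_iw_iz_i-W\Big)+2\sum_iw_iz_i(1-z_i).$$

If a solution $z\in\{0,1\}^n$ exists, then $s_1=s_2=0$ there. Class 0 is predicted at $t=1$ and not at $t=0$, so $t$ is not redundant.

Otherwise, take any $z$ and let $\hat z$ be a nearest Boolean vector. Since $|z_i-\hat z_i|\le2z_i(1-z_i)$,
$$\max(s_1,s_2)\ge\Big|\sum_iw_i\hat z_i-W\Big|\ge1>s_0 .$$
Class 0 is never predicted, and the other scores do not depend on $t$. So $t$ is redundant.

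**Many classes.** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$ has a solution with all variables in $[1/2,2]$ [17].

For each equation $yy'=1$, introduce a variable $v\in[1,4]$ and replace the equation by
$$v=y+y',\qquad v^2-y^2-y'^2=2 .$$
This preserves solvability. The system now reads $p_1=\dots=p_r=0$, with $r\ge1$, where each $p_k$ is a sum of univariate polynomials of degree at most two.

Add a feature $t\in[0,1]$, and define
$$s_0=t-1,\qquad s_{2k-1}=p_k,\qquad s_{2k}=-p_k .$$
The largest rival score is $\max_k|p_k|\ge0\ge s_0$, and class 0 wins ties. Thus class 0 is predicted exactly when $t=1$ and all the equations hold. No other score depends on $t$, so $t$ is non-redundant exactly when the system is solvable. ∎
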